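\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,parskip,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}

\title{\bfseries Post-detection changepoint localization for dependent data, with optimal use of the detector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
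\maketitle

\begin{abstract}
Saha and Ramdas constructed confidence sets for a changepoint that are valid after any black-box detector stops. Their general theorem needs independent data and a known, or least favorable, pre-change distribution, and their size bound diverges for late changes. We prove the same finite-sample coverage for dependent data and composite pre-change classes, with no assumption on the detector. Our method reruns the detector on part of the observed stream followed by a short synthetic continuation. When the false alarm hazard is small, its size bound does not grow with the changepoint. On finite alphabets we also determine, to first order as the error level $\alpha\to0$, the smallest size attainable with $N$ runs of the detector, for every $N$. For a known pre-change law, one run is necessary and sufficient for optimality. For a composite class, the answer is governed by the R\'enyi radii of the class, and a loss equal to its Kullback--Leibler radius persists even with $\alpha^{-o(1)}$ adaptive runs.
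\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be a stream with values in a standard Borel space $\cX$, whose mechanism changes at an unknown time $T$. Writing $h=(X_1,\dots,X_{n-1})$ for the history, suppose that
\begin{equation}\label{eq:model}
\operatorname{Law}(X_n\mid h)\in\cP_0(h)\ \text{ for } n<T,\qquad
\operatorname{Law}(X_n\mid h)\in\cP_1(h)\ \text{ for } n\ge T,
\end{equation}
where $\cP_0(h)$ and $\cP_1(h)$ are given classes. This covers independent observations, Markov chains, autoregressions, and streams contaminated by an adaptive adversary.

A detector chosen by the user raises an alarm at a stopping time $\tau$. The detector is a black box, and all we can do is run it on streams of our choice. Each such run is a \emph{call}. From $X_1,\dots,X_\tau$ and a number of calls, we want a small set $\cC\subseteq\{1,\dots,\tau\}$ with
\begin{equation}\label{eq:cov}
\P(T\in\cC\mid\tau\ge T)\ge1-\alpha .
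\end{equation}

The main theorem of Saha and Ramdas \cite[Theorem 2]{SR25} achieves \eqref{eq:cov} for independent data with a known pre-change distribution. They test each candidate $t$ at level $\alpha r_t$, where $r_t$ is a Monte Carlo estimate of the probability $p_t$ of no false alarm before $t$. Their construction has three limitations. It uses e-processes in reverse time, which they regard as generally infeasible under dependence. For a composite pre-change class, it needs one distribution that minimizes $p_t$ for the given detector. Finally, its size bound contains a negative power of $p_T$.

We address all three by correcting for false alarms only near the change. We keep the data before some time $S$, append a synthetic continuation, and check whether the detector stays silent. We call this a \emph{replay}.

We then ask how small $\cC$ can be with $N$ calls. Let $\ell=\log(2/\alpha)$ and let $D=\tau-T$ be the delay. On a finite alphabet, and under mild conditions on the detector, we show that the optimal conditional expected size is
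\begin{equation}\label{eq:headline}
\min\Big\{T,\frac{\ell}{I_0}\Big\}+\E\Big[\min\Big\{D,\frac{\ell}{\Gamma_N}\Big\}\Bigm|\tau\ge T\Big]+o(\ell).
\end{equation}
Here $I_0$ and $I_1$ are the Kullback--Leibler (KL) separations of the true pre- and post-change laws from the opposite class, and $\Gamma_N$ is the explicit exponent in \eqref{eq:GammaN}. For a known pre-change law, $\Gamma_0=0$ and $\Gamma_1=I_1$. In general $\Gamma_N$ increases to $(I_1-\rho)_+$, where $\rho$ is the KL radius of $\cP_0$.

\subsection{Related work}

\textbf{Post-detection confidence sets.}
Ding \cite{Ding} and Wu \cite{Wu} obtained \eqref{eq:cov} asymptotically for CUSUM in exponential families. The closest work is \cite{SR25}, from which we take the black-box formulation and the inversion of a forward and a backward test. That paper has a second method that allows dependence, but both laws must then be known or parametric, and the detector is rerun for every candidate. The sequel \cite{SR26} treats unknown exchangeable segments, again through an estimate of $p_t$. It obtains the estimate under extra conditions, such as a bounded false alarm probability or a distribution-free run length. Table~\ref{tab} compares the guarantees. Offline localization, where there is no conditioning on survival, is studied in \cite{Siegmund,HR1,HR2}.

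\begin{table}[ht]
\centering
\caption{Finite-sample methods for post-detection localization}\label{tab}
\resizebox{\linewidth}{!}{
\begin{tabular}{llll}
\toprule
Method & Data & Condition on detector (composite $\cP_0$) & Survival correction\\
\midrule
\cite{SR25}, universal & independent & least favorable distribution & from time $1$\\
\cite{SR25}, adaptive & dependent, parametric & least favorable distribution & from time $1$\\
\cite{SR26} & exchangeable segments & $p_t$ can be estimated or bounded & from time $1$\\
This paper & dependent, as in \eqref{eq:model} & none for coverage & local\\
\bottomrule
\end{tabular}}
\end{table}

\textbf{Black-box selective inference.}
Guarantee \eqref{eq:cov} is selective in the sense of \cite{FST}. Rerunning a selection algorithm on perturbed data appears in \cite{MTT,LMT}. The recent preprint \cite{Replay} also uses replays, and bounds the power of tests between two given laws that make a limited number of queries to a randomized selector. Our exponents arise from the composite and history-dependent null.

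\textbf{Tools.}
Testing against history-dependent convex classes, without selection, was solved in \cite{BHLP}. Our backward statistic is a normalized Shiryaev--Roberts e-detector \cite{SRR}. The H\"older step in Proposition~\ref{prop:replay} is the probability preservation property of R\'enyi divergence \cite{Mironov}, and the interpolation in Proposition~\ref{prop:local} is a device familiar from Gallager \cite{Gallager}. For a finite class, $\rho$ is the multivariate Chernoff divergence of \cite{MNW}. The tilting step in Lemma~\ref{lem:env} is the standard way to prove lower bounds of Chernoff type.

\subsection{Contributions and paper outline}
\begin{itemize}
\item Theorem~\ref{thm:cov} proves \eqref{eq:cov} under dependence, for composite classes and every detector. It contains Theorems 2 and 4 of \cite{SR25}.
\item Theorem~\ref{thm:size} gives a nonasymptotic size bound that is logarithmic in $1/\alpha$ and does not involve $p_T$.
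\item Theorem~\ref{thm:opt} establishes \eqref{eq:headline}. Its lower bound covers all procedures, including those with adaptive calls.
\end{itemize}
Section~\ref{sec:fund} gives two basic inequalities. Section~\ref{sec:gen} constructs the confidence set, and Section~\ref{sec:opt} shows that it is optimal. Section~\ref{sec:conc} concludes. The proofs are in the Supplementary Material.

\section{Some fundamental results}\label{sec:fund}

\textbf{Notation.}
Let $\cF_n=\sigma(X_1,\dots,X_n)$. A detector is any stopping time on $\cX^\N$; a randomized detector is handled by fixing its seed. Let $H_t$ be a set of laws generated by kernels that satisfy \eqref{eq:model}, with $T=t$, at every history. Until Section~\ref{sec:opt} it may be any such set, for example only the laws with i.i.d.\ segments. Auxiliary randomness is always independent of the data. On $\{\tau=\infty\}$ nothing is excluded, and we put $\cC=\N$. For a given $\P\in H_T$, write $p_n=\P(\tau\ge n)$ for $n\le T$, and write $\P_T,\E_T$ for probability and expectation given $\tau\ge T$.

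The first result says that evidence gathered after time $s$ needs a correction only for false alarms after time $s$.

\begin{proposition}\label{prop:local}
Let $s<t$, $\P\in H_t$, $\theta\in(0,1]$ and $q_{s,t}=\P(\tau\ge t\mid\cF_{s-1})$. Let $B_{s,t}\ge0$ be a function of the data, and let $r_{s,t}\ge0$ be a function of $X_1,\dots,X_{s-1}$ and auxiliary randomness. Suppose that
\begin{equation}\label{eq:Br}
\P(B_{s,t}\ge x\mid\cF_{s-1})\le1/x\ \text{ for all }x>0,\qquad
\E[r_{s,t}\mid\cF_{s-1}]\le q_{s,t}^{\theta}.
\end{equation}
Then $\P(r_{s,t}B_{s,t}^\theta\ge x,\ \tau\ge t)\le\P(\tau\ge t)/x$ for all $x>0$.
\end{proposition}

When $\cP_0$ is composite, we cannot simulate from the true pre-change law. The freedom to take $\theta<1$ lets us use a surrogate efficiently. For $\theta\in[0,1]$, let $\|\nu/F\|_\theta$ be the norm of $d\nu/dF$ in $L^{1/(1-\theta)}(F)$, taken to be infinite unless $\nu\ll F$. For $\theta>0$, the quantity $\theta^{-1}\log\|\nu/F\|_\theta$ is the R\'enyi divergence of order $1/(1-\theta)$.

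\begin{definition}
A \emph{design} consists of kernels $\nu_1,\dots,\nu_N$ and numbers $\theta_j>0$ and $0\le\kappa_j<\infty$, such that $\theta:=\sum_j\theta_j\le1$ and
\[
\log\|\nu_j(h)/F\|_{\theta_j}\le\kappa_j\quad\text{for all }h\text{ and all }F\in\cP_0(h).
\]
Put $\kappa=\sum_j\kappa_j$. The $j$th \emph{replay from $s$} is the stream that equals the data before time $s$ and is then generated from $\nu_j$, using fresh randomness. Its alarm time is $\tau_{s,j}$.
\end{definition}

\begin{proposition}\label{prop:replay}
For every design, detector and $\P\in H_t$, the second condition in \eqref{eq:Br} holds with
$r_{s,t}=e^{-\kappa(t-s)}\one\{\min_j\tau_{s,j}\ge t\}$.
\end{proposition}

\section{A general framework for dependent data}\label{sec:gen}

\subsection{Confidence set for $T$}

We use two families of nonnegative statistics, both computed forward in time.
\begin{itemize}
\item \textbf{Evidence against $\cP_1$.} The statistic $R_{t,n}$ is $\cF_n$-measurable, and $\P(\sup_{n\ge t}R_{t,n}\ge x\mid\cF_{t-1})\le1/x$ for all $x>0$ and $\P\in H_t$.
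\item \textbf{Evidence against $\cP_0$.} The statistic $\Lambda_{u,n}$ is $\cF_n$-measurable, and $\E[\Lambda_{u,n}\mid\cF_{u-1}]\le1$ for all $u\le n<t$ and $\P\in H_t$.
\end{itemize}
By Ville's inequality, nonnegative supermartingales with initial value one qualify. Products of conditional likelihood ratios are the simplest example. Put $R_t^*=\max_{t\le n\le\tau}R_{t,n}$.

\begin{algo}\label{alg}
The inputs are $\alpha$, a design, the detector and $X_1,\dots,X_\tau$.
\begin{enumerate}
\item Let $S$ be the smallest $s\le\tau$ with $R_s^*<(\tau-s+1)^2$. If there is none, let $S=\tau$.
\item Run the detector on the $N$ replays from $S$, up to time $\tau-1$.
\item For $S<t\le\tau$, compute $B_{S,t}$, where $B_{s,t}=(t-s)^{-1}\sum_{u=s}^{t-1}\Lambda_{u,t-1}$.
\item Discard $t$ if $R_t^*\ge2/\alpha$. Also discard $t$ if $S<t\le\min_j\tau_{S,j}$ and
\[
\theta\log B_{S,t}\ge\ell+\kappa(t-S)+\log\{(t-S)(t-S+1)\}.
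\]
Return the set $\cC$ of the remaining $t\le\tau$.
\end{enumerate}
\end{algo}

The time $S$ depends on all the data, so Proposition~\ref{prop:local} does not apply to it directly. We compare the algorithm with an ideal set that uses replays from every $s$. Leaving a replay unexecuted can only enlarge that set.

\begin{theorem}\label{thm:cov}
Fix $\alpha\in(0,1)$, $\theta\in(0,1]$ and any detector. Suppose that $B_{s,t}$ is $\cF_{t-1}$-measurable and that $(B_{s,t},r_{s,t})$ is as in Proposition~\ref{prop:local} for all $s<t$ and $\P\in H_t$. Let $w_{s,t}\ge0$ be constants with $\sum_{s<t}w_{s,t}\le1$. Then
\begin{equation}\label{eq:ideal}
\cC^\circ=\Big\{t\le\tau:\ R_t^*<\frac2\alpha,\ \text{ and }\ w_{s,t}\,r_{s,t}B_{s,t}^\theta<\frac2\alpha\text{ for all }s<t\Big\}
\end{equation}
satisfies \eqref{eq:cov} for every $T$ and every $\P\in H_T$ with $p_T>0$. So does the output of Algorithm~\ref{alg}, for every design.
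\end{theorem}

To recover \cite{SR25}, take $\theta=1$ and $w_{1,t}=1$. Let $r_{1,t}\in[0,1]$ be their estimator and let $B_{1,t}$ be the maximum of their backward e-process. Then $\cC^\circ$ is a subset of their set.

Here are three designs. None of them depends on the detector.
\begin{itemize}
\item \textbf{Known pre-change process.} If $\cP_0(h)=\{F_0(h)\}$, take $N=1$, $\nu_1=F_0$, $\theta=1$ and $\kappa=0$.
\item \textbf{Adaptive contamination.} If $\cP_0(h)=\{(1-\epsilon)F_0(h)+\epsilon G: G\text{ arbitrary}\}$, the same replay works with $\kappa=-\log(1-\epsilon)$.
\item \textbf{Uncertain conditional mean.} If $\cP_0(h)=\{\mathcal N(m(h)+u,1):|u|\le a\}$, take $N\ge2$, $\nu_j(h)=\mathcal N(m(h),1)$ and $\theta_j=1/N$. Then $\kappa=Na^2/(2N-2)$.
\end{itemize}
If the class admits no design, \eqref{eq:ideal} with $r_{s,t}=0$ is still a valid one-sided set, and it needs no calls.

\subsection{Size of the confidence set}

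Fix $T$ and $\P\in H_T$. The next two assumptions are used only to bound the size.

\begin{assumption}[Signal]\label{as:sig}
There are $\lambda\in(0,1]$, $c\ge1$ and $\gamma_0,\gamma_1>0$ such that
\begin{align*}
\E[R_{T-k,T-1}^{-\lambda}\mid\cF_{T-k-1}]&\le ce^{-\lambda\gamma_0k}\qquad(1\le k<T),\\
\E[\Lambda_{T,T+k-1}^{-\lambda}\mid\cF_{T-1}]&\le ce^{-\lambda\gamma_1k}\qquad(k\ge1).
\end{align*}
\end{assumption}

\begin{assumption}[Hazard]\label{as:haz}
$\P(\tau_{s,j}>n)\ge e^{-\eta}\,\P(\tau_{s,j}\ge n)$ for all $s\le T$, $j\le N$ and $n\ge1$.
\end{assumption}

For a known pre-change process, Assumption~\ref{as:haz} just bounds the per-step hazard of a false alarm. For CUSUM with threshold $A$, Lemma~\ref{lem:cusum} shows that $\eta$ is polynomially small in $A$.

\begin{theorem}\label{thm:size}
Suppose that Assumptions~\ref{as:sig} and~\ref{as:haz} hold, with $\eta\le\lambda\gamma_0/2$ and $\Gamma:=\theta\gamma_1-\kappa>0$. For every $\alpha\in(0,1)$ and every integer $d\ge2$, Algorithm~\ref{alg} satisfies
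\[
\E_T|\cC|\le\min\Big\{T,\frac{\ell}{\gamma_0-\eta/\lambda}\Big\}+\E_T\min\Big\{D,\frac\ell\Gamma\Big\}+\E_T[D\one\{D>d\}]+K(1+N\eta d^2)\log d,
\]
where $K$ depends only on $\lambda,c,\gamma_0,\kappa$ and $\Gamma$.
\end{theorem}

One should think of $d$ as a generous bound on the delay. For comparison, we specialize to the setting of \cite[Theorem 3]{SR25}.

\begin{corollary}\label{cor}
Let the data be independent, with known, distinct and mutually absolutely continuous laws $F_0,F_1$ having densities $f_0,f_1$. Use likelihood ratios for $R$ and $\Lambda$, and one replay from $F_0$. Fix $\lambda\in(0,1)$ and put $\gamma_i=-\lambda^{-1}\log\E_{F_i}(f_{1-i}/f_i)^\lambda$. There are constants $K,A_0$ such that, for the likelihood ratio CUSUM with threshold $A\ge A_0$ and every $\alpha$,
\[
\sup_{T\ge1}\E_T|\cC|\le\Big(\frac1{\gamma_0-KA^{-1/2}}+\frac1{\gamma_1}\Big)\log\frac2\alpha+K\log\log A .
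\]
\end{corollary}

\begin{remark}
The bound in \cite{SR25} has the factor $\alpha^{-s_0}p_T^{-1-s_0}$ for some $s_0\in(0,1)$, which diverges as $T/A\to\infty$. Their Remark 1 attributes growth in $T/A$ to the problem itself. Corollary~\ref{cor} shows that the size can be kept bounded in $T$, with a single call. Our term $\log\log A$ comes from the data-driven choice of $S$, and it has no counterpart in their bound for fixed $T/A$.
\end{remark}

\section{The optimal size with $N$ calls}\label{sec:opt}

In this section $\cX$ is finite. The classes $\cP_0,\cP_1$ are disjoint compact convex sets of strictly positive distributions, and they do not depend on $h$. The set $H_t$ consists of \emph{all} laws satisfying \eqref{eq:model} with $T=t$.

A procedure sees $X_1,\dots,X_\tau$, may randomize, and may choose each call using the answers to earlier ones. A call submits a string and returns the alarm time on it, or reports that there is none. The procedure is \emph{universally valid} if \eqref{eq:cov} holds for every detector, every $T$ and every law in $H_T$ with $p_T>0$.

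We evaluate size under the law $\P$ of independent observations drawn from $F_0\in\cP_0$ before $T$ and from $F_1\in\cP_1$ afterwards. In the lower bounds, the procedure may be tailored to $F_0,F_1,T$ and the detector at which it is evaluated, provided that it is universally valid.

\subsection{The exponent}

Define the separations and radii
\begin{align*}
I_0&=\min_{G\in\cP_1}\KL(F_0\|G),& I_1&=\min_{F\in\cP_0}\KL(F_1\|F),\\
\varphi(\theta)&=\min_\nu\max_{F\in\cP_0}\log\|\nu/F\|_\theta,& \rho&=\min_\nu\max_{F\in\cP_0}\KL(\nu\|F),
\end{align*}
where $\nu$ ranges over all distributions on $\cX$. Let $G^*$ and $F^*$ attain $I_0$ and $I_1$. Put $\Gamma_0=0$ and
\begin{equation}\label{eq:GammaN}
\Gamma_N=\max_{\theta_j\ge0,\ \sum_j\theta_j\le1}\ \sum_{j=1}^N\{\theta_jI_1-\varphi(\theta_j)\},\qquad\Gamma_\infty=(I_1-\rho)_+ .
\end{equation}
R\'enyi divergence decreases to KL divergence as its order decreases to one, uniformly in the present setting. Hence $\varphi(\theta)/\theta\downarrow\rho$ as $\theta\downarrow0$. It follows that $\Gamma_N\uparrow\Gamma_\infty$ (take $\theta_j=1/N$), and that $\Gamma_1>0$ exactly when $I_1>\rho$.

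The following strong converse is the main step towards optimality. It places no condition on the hazard or the delay.

\begin{proposition}\label{prop:conv}
Fix $N\ge0$ and $\varepsilon>0$. There is $k_0$ such that, for all $k\ge k_0$, all $\alpha$, every universally valid procedure with at most $N$ calls, every detector and every $T$ with $p_T>0$,
\[
\P_T(T+k\notin\cC,\ D\ge k)\le\alpha e^{k(\Gamma_N+\varepsilon)}+\varepsilon .
\]
Moreover, for each $\varepsilon>0$ there are $a>0$ and $k_0$ such that the same bound holds, with $\Gamma_\infty$ in place of $\Gamma_N$, for procedures with at most $e^{ak}$ calls.
\end{proposition}

\subsection{Matching bounds on the size}

When $\Gamma_N>0$, we obtain an \emph{optimal design} as follows. Take a maximizer in \eqref{eq:GammaN} and keep only its strictly positive terms. Let $\nu_j$ attain $\varphi(\theta_j)$, and put $\kappa_j=\varphi(\theta_j)$.

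For the statistics, let $e_1,e_2,\dots$ be dense among the strictly positive functions $e$ on $\cX$ with $\max_{F\in\cP_0}\E_Fe\le1$. Set
\begin{equation}\label{eq:mix}
\Lambda_{u,n}=\sum_{i\ge1}2^{-i}\prod_{m=u}^ne_i(X_m),
\end{equation}
and define $R_{u,n}$ in the same way from $\cP_1$. These statistics do not depend on $F_0$ or $F_1$. The design depends on them only through $I_1$, and not at all when $\cP_0$ is a singleton.

\begin{theorem}\label{thm:opt}
Let $\alpha\to0$, and let $T$ and the detector vary with $\alpha$. Put
\[
L(\Gamma)=\min\{T,\ell/I_0\}+\E_T\min\{D,\ell/\Gamma\}.
\]
\begin{enumerate}
\item[(a)] Suppose that $p_{n+1}\ge e^{-\eta}p_n$ for $n<T$, with $\eta\to0$. Fix $N\ge0$. Every universally valid procedure with at most $N$ calls has
\[
\E_T|\cC|\ge L(\Gamma)-o(\ell)\quad\text{for each fixed }\Gamma>0\text{ with }\Gamma\ge\Gamma_N .
\]
For procedures with $\alpha^{-o(1)}$ calls, the same holds with $\Gamma_\infty$ in place of $\Gamma_N$.
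\item[(b)] Fix $N$ with $\Gamma_N>0$, and run Algorithm~\ref{alg} with an optimal design and the statistics \eqref{eq:mix}. Suppose that Assumption~\ref{as:haz} holds with $\eta\to0$. Suppose also that there are integers $d\ge2$ with $\eta d^2=O(1)$, $\log d=o(\ell)$ and $\E_T[D\one\{D>d\}]=o(\ell)$. Then
\[
\E_T|\cC|=L(\Gamma_N)+o(\ell).
\]
\end{enumerate}
\end{theorem}

With no calls, essentially every candidate within $O(\ell)$ steps after $T$ and before the alarm must be kept. If $\cP_0$ is a singleton, then $\varphi=0$ and $\Gamma_1=\Gamma_\infty=I_1$, so one call is enough. For a composite class, further calls can help. For example, let $\cP_0=\{\mathrm{Bern}(p):0.4\le p\le0.6\}$ and $F_1=\mathrm{Bern}(0.9)$. Then $\nu_j=\mathrm{Bern}(1/2)$ and
\[
\Gamma_1\approx0.112,\qquad\Gamma_2\approx0.185,\qquad\Gamma_\infty\approx0.206,\qquad I_1\approx0.226 .
\]

\begin{remark}
By Lemma~\ref{lem:cusum}, the conditions in (b) hold for any CUSUM whose score has negative mean under $F_0$ and each $\nu_j$ and positive mean under $F_1$, provided that $A\to\infty$ and $\log\log A=o(\ell)$. No restriction on $T$ is needed. Such a score always exists. Indeed, $\log(F_1/F^*)$ has mean $I_1$ under $F_1$, mean at most $0$ under $F_0$ by \eqref{eq:ripr}, and mean at most $\KL(\nu_j\|F^*)\le\varphi(\theta_j)/\theta_j<I_1$ under $\nu_j$. It suffices to subtract a constant slightly smaller than $I_1$.
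\end{remark}

\begin{remark}
The loss $\rho$ is due to black-box access. If the bound $p_{n+1}\ge e^{-\eta}p_n$ were certified under every pre-change law, we would have $\P(B_{s,t}\ge x,\tau\ge t)\le p_s/x\le e^{\eta(t-s)}p_t/x$ for $\P\in H_t$. We could then use $\theta=1$ and $\kappa=\eta$, with no calls.
\end{remark}

\section{Conclusion}\label{sec:conc}

Replays from a point near the change give finite-sample post-detection coverage for dependent data, composite classes and arbitrary detectors. Under a hazard condition, they also remove $p_T$ from the size bound. On finite alphabets, they use any fixed budget of calls optimally to first order. Our lower bounds rely on history-dependent laws, so they do not constrain procedures that need only be valid for i.i.d.\ or exchangeable segments. Extending the converse beyond finite alphabets remains open.

\appendix
\newpage
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}

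\section{Omitted proofs}

The results are proved in the order in which they were stated. Three auxiliary lemmas are collected in Section~\ref{sec:aux}.

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Drop the subscripts. Given $\cF_{s-1}$ and the auxiliary randomness, $r$ is fixed and the data have their conditional law given $\cF_{s-1}$. The conditional probability of the event is therefore at most
\[
\min\{(r/x)^{1/\theta},\,q\}\le(r/x)\,q^{1-\theta},
\]
with $0^0=1$. Averaging over the auxiliary randomness gives at most $q/x$. Finally, $\E q=\P(\tau\ge t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:replay}]
Fix $X_1,\dots,X_{s-1}$. Let $Q$ and $Q_j$ be the conditional laws of coordinates $s,\dots,t-1$ of the data and of the $j$th replay. The density $dQ_j/dQ$ is the product of the one-step densities. Integrating out the coordinates from last to first gives $\|Q_j/Q\|_{\theta_j}\le e^{\kappa_j(t-s)}$; when $\theta_j=1$, bound each factor instead. The event $\{\tau\ge t\}$ is determined by the first $t-1$ coordinates, so H\"older's inequality gives
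\[
\P(\tau_{s,j}\ge t\mid\cF_{s-1})=Q_j(\tau\ge t)\le e^{\kappa_j(t-s)}q_{s,t}^{\theta_j}.
\]
The replays are conditionally independent. Multiplying over $j$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Since $\{\tau\ge T\}\in\cF_{T-1}$, we have $\P(\sup_nR_{T,n}\ge2/\alpha,\ \tau\ge T)\le\alpha p_T/2$. Proposition~\ref{prop:local} and a union bound give
\[
\P(T\notin\cC^\circ,\ \tau\ge T)\le\frac{\alpha p_T}2+\sum_{s<T}\frac{\alpha w_{s,T}\,p_T}2\le\alpha p_T .
\]
For Algorithm~\ref{alg}, draw the randomness for the replays from every $s$ in advance. As $S$ is a function of the data, this does not change the joint law of the data and the output. Take $r_{s,t}$ from Proposition~\ref{prop:replay} and $w_{s,t}=1/\{(t-s)(t-s+1)\}$. The statistic in step 3 has $\E[B_{s,t}\mid\cF_{s-1}]\le1$ under $H_t$, so \eqref{eq:Br} holds. Any discarded $t$ violates either the first condition in \eqref{eq:ideal} or the second with $s=S$. Hence $\cC\supseteq\cC^\circ$.
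\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Implied constants depend only on $\lambda,c,\gamma_0,\kappa,\Gamma$. We may assume that $D<\infty$ almost surely, since otherwise the bound is infinite. The events $\{\tau_{s,j}\ge n\}$ and $\{\tau\ge n\}$ coincide for $n\le s$. Assumption~\ref{as:haz} with $s=T$ therefore gives $p_{T-k}\le e^{\eta k}p_T$.

\textbf{Candidates before $T$.}
Put $\bar\gamma=\gamma_0-\eta/\lambda\ge\gamma_0/2$. We have $\{\tau\ge T\}\subseteq\{\tau\ge T-k\}\in\cF_{T-k-1}$. By Markov's inequality and Assumption~\ref{as:sig},
\begin{equation}\label{eq:left}
\P_T(R_{T-k,T-1}<x)\le\frac{p_{T-k}}{p_T}\,cx^\lambda e^{-\lambda\gamma_0k}\le cx^\lambda e^{-\lambda\bar\gamma k}.
\end{equation}
On $\{\tau\ge T\}$, the inclusion $T-k\in\cC$ requires $R_{T-k,T-1}<e^\ell$. The expected number of retained $t<T$ is thus at most $T$, and also at most
\[
\int_0^\infty\min\{1,ce^{\lambda(\ell-\bar\gamma u)}\}\,du=\frac{\ell}{\bar\gamma}+\frac{1+\log c}{\lambda\bar\gamma}.
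\]
The candidate $T$ contributes at most one.

\textbf{Exceptional events for candidates after $T$.}
Let $Z\le D$ be the number of retained $t>T$. The event $\{D>d\}$ contributes at most $\E_T[D\one\{D>d\}]$ to $\E_TZ$. If $\eta d\ge1$, its complement contributes at most $d\le\eta d^2$, and we are done. So assume $\eta d<1$ and work on $\{D\le d\}$. Choose a positive integer $m=O(\log d)$ such that
\[
d\sum_{k>m}c(d+k+1)^2e^{-\lambda\gamma_0k/2}\le1 .
\]
There are three exceptional events.

First, suppose that $S>T$. Then $R_T^*\ge(D+1)^2$, so the contribution is at most
\[
\sum_{k\ge1}\P_T(D\ge k,\ S>T)\le\sum_{k\ge1}\P_T\big(R_T^*\ge(k+1)^2\big)\le\sum_{k\ge1}(k+1)^{-2}<1 .
\]

Second, suppose that $S=T-k$ for some $k>m$. Then $R_{T-k,T-1}<(d+k+1)^2$. By \eqref{eq:left} and the choice of $m$, the contribution is at most one.

Third, suppose that $\tau_{s,j}<T+d$ for some $j$ and some $s\ge1$ with $T-m\le s\le T$. On $\{\tau\ge T\}$ we have $\tau_{s,j}\ge s$. Assumption~\ref{as:haz} gives $\P(s\le\tau_{s,j}<T+d)\le p_s\,\eta(m+d)$. As $\eta m=O(1)$, the contribution is at most
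\[
d\cdot N(m+1)e^{\eta m}\eta(m+d)=O(N\eta d^2\log d).
\]

\textbf{The remaining event.}
Now $T-m\le S\le T$, and all executed replays survive to time $\tau$. For $t=T+k\le\tau$ with $k\ge1$, we have $B_{S,t}\ge\Lambda_{T,t-1}/(t-S)$. Hence $t\in\cC$ implies
\[
\theta\log\Lambda_{T,T+k-1}<\ell'+\kappa k,\qquad\ell':=\ell+\kappa m+3\log(m+d+1).
\]
By Assumption~\ref{as:sig}, this inequality has $\P_T$-probability at most $c\exp\{(\lambda/\theta)(\ell'-\Gamma k)\}$. Put $k_1=(\ell'+\lambda^{-1}\log c)/\Gamma$. Since $\theta\le1$, the probability is at most $e^{-\lambda\Gamma(k-k_1)}$ for $k>k_1$. The contribution is therefore at most
\[
\E_T\min\{D,k_1\}+1+\frac1{\lambda\Gamma}\le\E_T\min\{D,\ell/\Gamma\}+O(\log d).
\]
Adding the contributions proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Assumption~\ref{as:sig} holds with $c=1$, and $\gamma_0,\gamma_1>0$ by Jensen's inequality. Lemma~\ref{lem:cusum} applies with $g=\log(f_1/f_0)$, $\zeta=1/2$ and $e^{-\beta}=\int\sqrt{f_0f_1}$. It gives $\eta=O(A^{-1/2})$ and $d=O(\log A)$. Apply Theorem~\ref{thm:size} with $\theta=1$ and $\kappa=0$.
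\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Put $t=T+k$. We construct laws in $H_t$, together with modified detectors that the procedure often cannot distinguish from the given one.

\textbf{Environments.}
An \emph{environment} assigns to each string $h$ of length less than $k$ a pair $(F_h,G_h)$, where $F_h\in\cP_0$ and $G_h$ is a strictly positive distribution. For $y\in\cX^k$, write $y_{<i}=(y_1,\dots,y_{i-1})$ and define
\begin{equation}\label{eq:env}
\pi(y)=\prod_{i=1}^kF_{y_{<i}}(y_i),\qquad M(y)=\sum_{i=1}^k\log\frac{G_{y_{<i}}(y_i)}{F_{y_{<i}}(y_i)}.
\end{equation}
Then $\sum_y\pi(y)e^{M(y)}=1$. The environment is \emph{$U$-bounded} if all the log ratios lie in $[-U,U]$. Fix such an environment.

Call coordinates $T,\dots,t-1$ of a stream its \emph{window}. Let $\P'$ be obtained from $\P$ by drawing the window from $\pi$, independently of the other coordinates. Then $\P'\in H_t$. For $v>0$, define a new detector by
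\[
\tau^v=\begin{cases}t-1,&\text{if }\tau\ge t\text{ and the window }y\text{ has }e^{M(y)}\le v,\\ \tau,&\text{otherwise.}\end{cases}
\]
This is a stopping time. By independence and Markov's inequality, $\P'(\tau^v\ge t)\le p_T/v$.

\textbf{A consequence of validity.}
Run the procedure with the original detector. Let $Y^0$ be the window of the data, and let $Y^1,\dots,Y^N$ be the windows of the calls. Put $Y^j=Y^0$ if the $j$th call is not made or has length less than $t-1$. Define
\[
V=\exp\Big\{\min_{0\le j\le N}M(Y^j)\Big\},\qquad\mathcal E=\{t\notin\cC,\ \tau\ge t\}.
\]
On $\{V>v\}$, the detectors $\tau$ and $\tau^v$ agree on the data and on every call. By induction over the calls, the procedure run with $\tau^v$ and the same randomness makes the same calls and returns the same set. Validity for $\tau^v$ under $\P'$ thus gives $\P'(\mathcal E,V>v)\le\alpha p_T/v$. Equivalently,
\[
\E\Big[\one_{\mathcal E}\,\frac{\pi(Y^0)}{F_1^{\otimes k}(Y^0)}\,\one\{V>v\}\Big]\le\frac{\alpha p_T}v .
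\]
Integrate over $v\in[e^{-Uk}/2,e^{Uk}]$. Since $e^{-Uk}\le V\le e^{Uk}$, the integral of $\one\{V>v\}$ is at least $V/2$. Hence
\begin{equation}\label{eq:key}
\E\Big[\one_{\mathcal E}\,\frac{\pi(Y^0)}{F_1^{\otimes k}(Y^0)}\,V\Big]\le\alpha p_T(4Uk+2).
\end{equation}

\textbf{Averaging over environments.}
Call $y\in\cX^k$ \emph{typical} if
\begin{equation}\label{eq:typ}
\Big|\sum_{i=1}^n\log\frac{F_1(y_i)}{F^*(y_i)}-nI_1\Big|\le k^{2/3}\quad\text{for all }n\le k .
\end{equation}
Neither $\mathcal E$ nor $Y^0,\dots,Y^N$ depends on the environment. Averaging \eqref{eq:key} over the random environment of Lemma~\ref{lem:env}(i) gives
\[
\P_T(\mathcal E,\ Y^0\text{ typical})\le\alpha(4Uk+2)e^{k(\Gamma_N+\varepsilon/2)}.
\]
Under $\P$, the window $Y^0$ is independent of $\{\tau\ge T\}$. By Kolmogorov's inequality it is atypical with probability $O(k^{-1/3})$. This proves the first claim. The second follows in the same way from Lemma~\ref{lem:env}(ii).
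\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
\textbf{Lower bound before $T$.}
Fix $\varepsilon\in(0,1/2)$. Let $t=T-k$ with $1\le k\le\min\{T-1,(1-2\varepsilon)\ell/I_0\}$. Let $\P'\in H_t$ be obtained from $\P$ by replacing $F_0$ with $G^*$ at times $t,\dots,T-1$. Then $W=\log(d\P/d\P')$ is a sum of $k$ bounded i.i.d.\ terms with mean $I_0$ under $\P$, and it is independent of $\{\tau\ge t\}$. Hoeffding's inequality and validity under $\P'$ give, for some $c_\varepsilon>0$,
\begin{align*}
\P(t\notin\cC,\ \tau\ge T)&\le p_t\,\P\big(W>(1-\varepsilon)\ell\big)+e^{(1-\varepsilon)\ell}\,\P'(t\notin\cC,\ \tau\ge t)\\
&\le p_t\big(e^{-c_\varepsilon\ell}+2e^{-\varepsilon\ell}\big).
\end{align*}
As $p_t/p_T\le e^{\eta k}=e^{o(\ell)}$, we get $\P_T(t\in\cC)\to1$ uniformly over these $t$. They contribute at least $\min\{T,\ell/I_0\}-O(\varepsilon\ell)-o(\ell)$ to $\E_T|\cC|$.

\textbf{Lower bound after $T$.}
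First let $\Gamma>\Gamma_N$, and take $\varepsilon<\Gamma-\Gamma_N$. Uniformly over $\varepsilon\ell\le k\le\ell/\Gamma$, Proposition~\ref{prop:conv} gives
\[
\P_T(T+k\in\cC)\ge\P_T(D\ge k)-\varepsilon-o(1).
\]
These candidates contribute at least $\E_T\min\{D,\ell/\Gamma\}-O(\varepsilon\ell)-o(\ell)$. Letting $\varepsilon\to0$ proves (a) for $\Gamma>\Gamma_N$. The case $\Gamma=\Gamma_N>0$ follows because $|L(\Gamma)-L(\Gamma')|\le\ell\,|1/\Gamma-1/\Gamma'|$. A budget of $\alpha^{-o(1)}$ calls is eventually below $e^{ak}$ for all $k\ge\varepsilon\ell$. So the same argument works with $\Gamma_\infty$.

\textbf{Upper bound.}
For $F\in\cP_0$, the right derivative of $u\mapsto\KL(F_1\|(1-u)F^*+uF)$ at zero is nonnegative. This says that
\begin{equation}\label{eq:ripr}
\E_F[F_1/F^*]\le1\quad\text{for all }F\in\cP_0 .
\end{equation}
Thus $F_1/F^*$ is a limit of functions $e_i$. Given $0<\gamma_1<I_1$, choose $i$ with $\E_{F_1}\log e_i>\gamma_1$. Then $\E_{F_1}e_i^{-\lambda}\le e^{-\lambda\gamma_1}$ for all small $\lambda>0$, and $\Lambda_{u,n}\ge2^{-i}\prod_{m=u}^ne_i(X_m)$. The same reasoning applies to $R$. Hence Assumption~\ref{as:sig} holds for any positive $\gamma_0<I_0$ and $\gamma_1<I_1$, with $\lambda$ and $c$ independent of $\alpha$ and $T$.

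The statistics are nonnegative supermartingales under the respective classes, so Theorem~\ref{thm:cov} shows that the algorithm is universally valid. An optimal design has $\theta I_1-\kappa=\Gamma_N$. Apply Theorem~\ref{thm:size}, let $\alpha\to0$, and then let $\gamma_0\uparrow I_0$ and $\gamma_1\uparrow I_1$. This gives $\E_T|\cC|\le L(\Gamma_N)+o(\ell)$. Part (a) gives the reverse inequality.
\end{proof}

\subsection{Auxiliary lemmas}\label{sec:aux}

\begin{lemma}\label{lem:cusum}
Let $\tau=\inf\{n:\max_{u\le n}\sum_{i=u}^ng(X_i)\ge\log A\}$, and let $\zeta,\beta>0$. Suppose that the conditional mean of $e^{\zeta g}$ given the past is at most $e^{-\beta}$, both before the change and under the replay kernels. Suppose that the conditional mean of $e^{-\zeta g}$ is at most $e^{-\beta}$ after the change. For all large $A$, uniformly in $T$, Assumption~\ref{as:haz} holds with $\eta=4A^{-\zeta}/\beta$, and $\E_T[D\one\{D>d\}]\le1$ for some $d=O(\log A)$.
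\end{lemma}

\begin{proof}
Take $A$ so large that $\eta\le\min\{1,\beta/2\}$. Fix $s\le T$ and $j$, and put $a_n=\P(\tau_{s,j}\ge n)$. An alarm at $n$ requires some $u\le n$ such that $\tau_{s,j}\ge u$ and the scores from $u$ to $n$ sum to at least $\log A$. Suppose inductively that $a_{u+1}\ge e^{-\eta}a_u$ for $u<n$. Conditional Markov inequalities give
\[
a_n-a_{n+1}\le\sum_{u\le n}a_uA^{-\zeta}e^{-\beta(n-u+1)}\le a_nA^{-\zeta}\sum_{i\ge1}e^{-\beta i/2}\le\frac\eta2a_n .
\]
Since $1-\eta/2\ge e^{-\eta}$, the induction continues. Next, $D\ge n$ implies $\sum_{i=T}^{T+n-1}g(X_i)<\log A$. Hence $\P_T(D\ge n)\le A^\zeta e^{-\beta n}$, which gives the last claim.
\end{proof}

The remaining lemmas use the setting of Section~\ref{sec:opt}. A \emph{pair} means $(F,G)$ with $F\in\cP_0$ and $G$ a strictly positive distribution.

\begin{lemma}\label{lem:minimax}
For each $\delta>0$ there are finitely supported distributions $\mu_0,\mu_1,\dots,\mu_J$ on pairs with the following properties. First, $\min_x\E_{\mu_0}\log\{G(x)/F(x)\}\ge\rho-\delta$. Second, for every $\theta\in[0,1]$ there is $l\in\{1,\dots,J\}$ with
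\[
\min_x\E_{\mu_l}\{G(x)/F(x)\}^\theta\ge e^{\varphi(\theta)-\delta}.
\]
\end{lemma}

\begin{proof}
For any convex $\mathcal K\subseteq\mathbb R^{\cX}$, the minimax theorem \cite{Sion} gives
\[
\sup_{z\in\mathcal K}\min_xz(x)=\min_\nu\sup_{z\in\mathcal K}\sum_x\nu(x)z(x).
\]
We have $\sup_G\sum_x\nu(x)\log\{G(x)/F(x)\}=\KL(\nu\|F)$. Taking $\mathcal K$ to be the convex hull of the vectors $\log(G/F)$ gives $\mu_0$.

For $\theta>0$, the functions $(G/F)^\theta$ range, as $G$ varies, over the strictly positive unit vectors of $L^{1/\theta}(F)$. By duality,
\[
\sup_G\sum_x\nu(x)\{G(x)/F(x)\}^\theta=\|\nu/F\|_\theta .
\]
This also holds at $\theta=0$. Taking $\mathcal K$ to be the convex hull of the vectors $(G/F)^\theta$ gives, for each $\theta$, a finitely supported distribution that satisfies the required inequality strictly.

The members of $\cP_0$ are bounded away from zero. So $\|\nu/F\|_\theta$ is jointly continuous in $(\theta,\nu,F)$ on a compact set, including at $\theta=1$, and $\varphi$ is continuous. Each strict inequality therefore persists near its $\theta$. Compactness of $[0,1]$ completes the proof.
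\end{proof}

\begin{lemma}\label{lem:env}
Use the notation of \eqref{eq:env} and \eqref{eq:typ}, and fix $\varepsilon>0$.
\begin{enumerate}
\item[(i)] For each $N\ge0$ there is $U$ such that, for all large $k$, some random $U$-bounded environment satisfies
\[
\E\Big[\frac{\pi(y^0)}{F_1^{\otimes k}(y^0)}\exp\Big\{\min_{0\le j\le N}M(y^j)\Big\}\Big]\ge e^{-k(\Gamma_N+\varepsilon/2)}
\]
for all typical $y^0$ and all $y^1,\dots,y^N\in\cX^k$. The expectation is over the environment.
\item[(ii)] There are $U$ and $a>0$ such that, for all large $k$, the same holds for all $N\le e^{ak}$, with $\Gamma_\infty$ in place of $\Gamma_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\delta>0$, take $\mu_0,\dots,\mu_J$ from Lemma~\ref{lem:minimax}, and let $\mu_*$ be the point mass at $(F^*,F_1)$. Let $U$ bound $|\log(G/F)|$ on their supports. Write $M_j=M(y^j)$ and $V=\exp(\min_jM_j)$. All error terms below are uniform in the strings.

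\textbf{Construction.}
Cut $\{1,\dots,k\}$ into consecutive blocks of length $b$, the last possibly shorter. A \emph{root} is a string whose length is a multiple of $b$ and less than $k$. Independently at each root $h$, draw a label $l$ and then $b$ independent pairs from $\mu_l$. Assign the $i$th pair to all extensions of $h$ of length $|h|+i-1$. Thus $M(y)$ is a sum of independent terms bounded by $Ub$, one for each root that is a prefix of $y$.

The label distribution is specified below. It gives $*$ some probability $p>0$, and we fix $b\ge\delta^{-1}\log(1/p)$. Let $\Omega_*$ be the event that all roots along $y^0$ have label $*$. Then $\P(\Omega_*)\ge e^{-\delta(k+b)}$. On $\Omega_*$, typicality gives $\pi(y^0)/F_1^{\otimes k}(y^0)\ge e^{-kI_1-k^{2/3}}$. The expectation in the lemma is therefore at least
\begin{equation}\label{eq:reduce}
e^{-k(I_1+\delta)-o(k)}\;\E[V\mid\Omega_*].
\end{equation}
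Given $\Omega_*$, the other roots remain independent and keep their original law.

\textbf{Part (i): a moment bound.}
Let the label be uniform on $\{*,1,\dots,J\}$. For a probability vector $\vartheta=(\vartheta_0,\dots,\vartheta_N)$, put
\[
\Phi(\vartheta)=\log\E\Big[\exp\Big(\sum_{j=0}^N\vartheta_jM_j\Big)\Bigm|\Omega_*\Big].
\]
We claim that, uniformly in $\vartheta$,
\begin{equation}\label{eq:Phi}
\Phi(\vartheta)\ge k(I_1-\Gamma_N-2N\delta)-o(k).
\end{equation}

By independence, $\Phi$ is a sum of contributions from the roots. At block $i$, group the indices $0,\dots,N$ according to the part of $y^j$ before that block. Each group corresponds to one root. The \emph{weight} of a group is the sum of its $\vartheta_j$. Let $\sigma_i$ be the weight of the group containing $0$. Groups can only split, so $\sigma_i$ is nonincreasing. Let $b_i$ be the length of block $i$, and let $Z_i$ be the sum of $\log(F_1/F^*)$ over block $i$ of $y^0$.

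Call a block \emph{regular} if it has length $b$ and the strings within each group agree on it. Any disagreement splits a group, so at most $N+1$ blocks are irregular. Each irregular block contributes at least $-Ub$.

In a regular block, the group containing $0$ contributes $\sigma_iZ_i$. Consider another group, of weight $\theta$. Keeping only the label that Lemma~\ref{lem:minimax} provides for $\theta$, we see that it contributes at least
\[
\log p+b(\varphi(\theta)-\delta)\ge b(\varphi(\theta)-2\delta).
\]
There are at most $N$ such groups, with total weight $1-\sigma_i$. By \eqref{eq:GammaN} and $\varphi(0)=0$, their values of $\varphi$ sum to at least $(1-\sigma_i)I_1-\Gamma_N$. So a regular block contributes at least
\[
\sigma_i(Z_i-b_iI_1)+b_i(I_1-\Gamma_N-2N\delta).
\]
An irregular block contributes at least the same expression minus a constant. Since $\sigma_i\in[0,1]$ is nonincreasing, summation by parts and \eqref{eq:typ} give $\sum_i\sigma_i(Z_i-b_iI_1)\ge-k^{2/3}$. This proves \eqref{eq:Phi}.

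\textbf{Part (i): from moments to the minimum.}
Let $\vartheta$ minimize $\Phi$ over the simplex. Let $\widetilde\E$ denote expectation under the law with density $\exp\{\sum_j\vartheta_jM_j-\Phi(\vartheta)\}$ relative to $\P(\cdot\mid\Omega_*)$. The density factorizes over roots, so the roots are still independent. Each $M_j$ therefore has variance at most $\lceil k/b\rceil U^2b^2=O(k)$.

Put $m_j=\widetilde\E M_j=\partial_j\Phi(\vartheta)$ and $\bar m=\sum_j\vartheta_jm_j$. The derivative of $\Phi$ towards each vertex of the simplex is nonnegative, so $m_j\ge\bar m$ for all $j$. By Jensen's inequality,
\begin{align*}
\log\E[V\mid\Omega_*]&=\Phi(\vartheta)+\log\widetilde\E\exp\Big(\min_jM_j-\sum_j\vartheta_jM_j\Big)\\
&\ge\Phi(\vartheta)+\widetilde\E\min_jM_j-\bar m\\
&\ge\Phi(\vartheta)-\sum_j\widetilde\E|M_j-m_j|\ \ge\ \Phi(\vartheta)-O(\sqrt k).
\end{align*}
With \eqref{eq:Phi}, this shows that \eqref{eq:reduce} is at least $\exp\{-k(\Gamma_N+(2N+1)\delta)-o(k)\}$. Taking $\delta$ small proves (i).

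\textbf{Part (ii).}
Let the label be $*$ with probability $p$ and $0$ otherwise. Choose $p>0$ so small that $(1-p)(\rho-\delta)-pU\ge\rho-2\delta$. Given $\Omega_*$, a root that is not a prefix of $y^0$ then contributes to $M(y)$ a mean of at least $\rho-2\delta$ per coordinate, for any $y$ extending it.

Fix $y\in\cX^k$, and let $n$ be the length of its longest common root with $y^0$. On $\Omega_*$, the first $n$ coordinates contribute at least $nI_1-k^{2/3}$ to $M(y)$. The next block contributes at least $-Ub$. The later blocks have roots off $y^0$, and their contributions are independent and bounded by $Ub$. By Hoeffding's inequality, there is $a=a(\delta,U,b)>0$ such that, for large $k$,
\[
M(y)\ge k(\min\{I_1,\rho\}-3\delta)-o(k)
\]
except with conditional probability $e^{-2ak}$. If $N\le e^{ak}$, this holds for all of $y^0,\dots,y^N$ with conditional probability at least $1/2$. Since $I_1-\min\{I_1,\rho\}=\Gamma_\infty$, the quantity \eqref{eq:reduce} is at least $\exp\{-k(\Gamma_\infty+4\delta)-o(k)\}$. Taking $\delta$ small proves (ii).
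\end{proof}

\end{document}
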